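# Random-walk phase boundaries and reentrant Hopf transitions on dense rhythmogenic neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the Feldman–Del Negro model of the preBötzinger complex show jagged phase boundaries, which suggest that killing neurons one at a time can switch the rhythm off and on repeatedly. We determine the law of this roughness for the oscillatory (Hopf) instability of the fixed point. We work on directed Erdős–Rényi graphs of fixed connection probability, in a large-size limit $N\to\infty$ that keeps the spread of calcium between neurons comparable to the width of the adaptation sigmoid. Under explicit conditions of moderate disorder and sufficient excitability, the fixed point is unique, and we find the limiting curve on which it loses linear stability. Along every regular arc of this curve, the critical excitability asymptotically performs a random walk, one step per neuron, with an explicit step law. Reentrance therefore survives at large size. The curve has a nondegenerate maximum of excitability for an open set of parameters. For a positive fraction of the excitabilities within $N^{-2/3}$ below the corresponding finite-size maximum, a single sequence of lesions crosses the boundary of order $N^{1/3}$ times. The steps of the walk are asymptotically independent of the $k$-core transitions of the graph.

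## I. Introduction

The preBötzinger complex is the brainstem circuit that paces inspiration. In the Feldman–Del Negro (FDN) description [1,2], its neurons are identical and excitatory, and a slow calcium variable desensitizes any neuron that has recently received many inputs. Since the rhythm belongs to the network, a central question is how it responds to the death of neurons.

Schwab *et al.* [2] found that, on a random graph, one boundary of the oscillatory phase is a staircase whose steps lie near the sizes at which $k$-cores disappear. Bibireata, Slepukhin and Levine [3] found roughness on most boundaries, including the high-excitability side of the oscillatory region in their largest networks. They predicted that successive lesions can stop and restart the rhythm several times, and that raising the excitability can stop it. They proved that $k$-cores control step-function neurons without adaptation. For the full model the evidence is numerical, and it leaves three questions. Does the roughness survive at large size? What is its law? Do the $k$-cores cause it?

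Leading-order limit theorems, such as those for fixed points on large graphs [4] or for the dynamics of random networks [5], cannot settle these questions. One neuron moves the boundary by an amount of order $1/N$, far below the usual $N^{-1/2}$ scale of fluctuations between graphs.

In this manuscript we answer all three questions for the Hopf boundary of dense networks, in the limit and under the conditions (A1) and (A2) of section II. The main step is a formula for the effect of one neuron on the collective growth rate, with an error of nearly $N^{-3/2}$.

Several ingredients come from elsewhere. Our limit is a balanced regime, and the Gaussian equations (5) and the susceptibility $1/(1-\gamma)$ are familiar from the nonrigorous theory of such regimes [6,7]. The argument is a cavity, or leave-one-out, computation [8,9]. Condition (A2) is the analogue of a uniqueness condition for random Lotka–Volterra systems [10]. The cube-root scaling of a random walk near the maximum of its mean is classical [11–13].

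Section II gives the model and its limiting phase diagram. Section III derives the random walk, section IV counts reentrant transitions, and section V treats the $k$-cores. The consequences for lesion experiments, and the limits of the results, are collected in section VI. The appendices contain the underlying estimates.

## II. The model and its large-size limit

Let $M_{ij}$, $i\ne j$, be independent Bernoulli variables of mean $p\in(0,1)$, and let $M_{ii}=0$. Here $M_{ij}=1$ means that $j$ synapses on $i$. Let $\mathcal G_n$ be the graph on neurons $1,\dots,n$, so that lowering $n$ amounts to killing neurons in random order. With potentials and calcium measured from rest, the FDN equations are

$$
\begin{aligned}
\dot V_i&=-\frac{V_i}{\tau_V}+\Delta V_{\max}\,\sigma\Big(\frac{C^*-C_i}{g_C}\Big)\,r_m\sum_jM_{ij}r(V_j),\\
\dot C_i&=-\frac{C_i}{\tau_C}+\Delta C\,r_m\sum_jM_{ij}r(V_j).
\end{aligned}\tag{1}
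$$

The sigmoid is $\sigma(x)=1/(1+e^{-x})$. The firing rate, in units of its maximum $r_m$, is $r(V)=r_b+(1-r_b)\sigma((V-V^*)/g_V)$. All parameters are positive and $r_b<1$.

We use the combinations

$$
N=\frac{C^*}{p\,r_m\tau_C\Delta C},\quad A=pNr_m\tau_V\Delta V_{\max},\quad \Gamma=\frac{C^*}{g_C},\quad \beta=\Gamma\sqrt{\frac{1-p}{pN}}.\tag{2}
$$

Thus $N$ is the size at which a maximally firing network reaches the calcium threshold, and $A$ is the excitability. The disorder $\beta$ is the spread of calcium in that network, in units of $g_C$. For the tabulated parameters of Fig. 11 of Ref. [3], $\beta$ is about $0.7$.

**We let $N\to\infty$ with $p,\beta,\tau_V,\tau_C$ and the function $r$ fixed**, and use $\nu=n/N$ and $A$ as coordinates. This is the rescaling $\Delta V_{\max},\Delta C\propto1/N$ of Ref. [3], together with $g_C\propto N^{-1/2}$, which keeps the disorder from averaging out. In particular $\Gamma\asymp\sqrt N$.

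Setting $u_i=(C^*-C_i)/g_C$ and $y_i=r(V_i)$ gives

$$
\tau_V\dot V_i=-V_i+\frac A\Gamma\sigma(u_i)(Ky)_i,\qquad \tau_C\dot u_i=-u_i+\Gamma-(Ky)_i,\tag{3}
$$

where

$$
K=\frac{\Gamma M}{pN}=\frac\Gamma N\mathbf 1\mathbf 1^T+\beta W,\qquad W=\frac{M-p\mathbf 1\mathbf 1^T}{\sqrt{p(1-p)N}}.\tag{4}
$$

An event has *overwhelming probability* if its failure probability decays faster than every power of $N$. We write $X\prec Y$ if, for each $\epsilon>0$, $|X|\le N^\epsilon Y$ with overwhelming probability. We write $X\approx X'$ if $|X-X'|\prec N^{-1/2}$. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm.

### A. Dynamical phase diagram

Define
$$
f(u)=r(A\sigma(u)),\qquad h(u)=A\sigma(u)\,r'(A\sigma(u)),\qquad L=\sup_u f'(u).
$$
We call $(\nu,A)$ *admissible* if

- **(A1)** $\nu r(0)<1$, and $\nu r(At)>t$ for all $0\le t\le1$;
- **(A2)** $\beta L\sqrt{2\nu}<1$.

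The first condition forces a fixed point to have its calcium near threshold. The second bounds the disorder. Admissible pairs form an open set, and all our estimates are uniform on its compact subsets.

Let $\langle\cdot\rangle$ denote the average over a Gaussian $u$ of mean $\mu$ and variance $v$. In appendix A we show that

$$
\nu\langle f\rangle=1,\qquad v=\beta^2\nu\langle f^2\rangle\tag{5}
$$

has a unique solution, which is smooth in $(\nu,A)$. At this solution put

$$
\Psi(\nu,A)=\nu\langle h\rangle-\kappa,\qquad \kappa=1+\tau_V/\tau_C.\tag{6}
$$

**Theorem 1.** *With overwhelming probability, simultaneously for all $(n/N,A)$ in a compact admissible set, the network has exactly one fixed point. Its Jacobian has a simple pair of eigenvalues $s_n,\bar s_n$ with $\operatorname{Im}s_n\asymp N^{1/4}$, and all other eigenvalues have negative real part. The rescaled growth rate $T_n=2\tau_VN\operatorname{Re}s_n$ satisfies, simultaneously in $A$,*
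$$
T_n/N\approx\Psi(n/N,A),\qquad \partial_AT_n/N\approx\partial_A\Psi(n/N,A).
$$

The proof occupies appendices B–D.

We call the network *steady* if $T_n<0$ and *oscillatory* if $T_n>0$. In the steady phase the fixed point is asymptotically stable. In the oscillatory phase its stable manifold has codimension two. As there is no other fixed point, almost no trajectory then comes to rest. Throughout, "phase" refers to this distinction.

## III. Roughness of the phase boundary

### A. The effect of one neuron

There are unique numbers $\alpha,\chi$ such that

$$
\psi=h-\alpha f+\tfrac12\beta^2\chi f^2\quad\text{satisfies}\quad\langle\psi'\rangle=0,\quad\nu\langle\psi''\rangle=\chi.\tag{7}
$$

Put

$$
\gamma=\beta^2\nu\langle f'^2\rangle,\qquad \Theta=\frac{\nu\langle\psi'^2\rangle}{1-\gamma}.\tag{8}
$$

By (A2), $\gamma<1/2$. Appendix A constructs $\alpha,\chi$ and shows that $\Theta>0$ and $\partial_\nu\Psi=\langle\psi\rangle$.

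Let $w=(W_{n+1,j})_{j\le n}$ and $c=(W_{i,n+1})_{i\le n}$ encode the inputs and outputs of neuron $n+1$. Their entries are centered, have variance $1/N$, and are independent of one another and of $\mathcal G_n$.

**Proposition 2.** *For $(n/N,A)$ in a compact admissible set, there are vectors $y,\theta$, determined by $\mathcal G_n$ and $A$, such that*

$$
T_{n+1}-T_n\approx X_n:=\psi(u^\circ)-\beta f(u^\circ)\,c^T\theta,\qquad u^\circ=\mu-\beta w^Ty.\tag{9}
$$

*They have norm $O(\sqrt N)$ and satisfy*
$$
\|y\|_\infty,\|\theta\|_\infty\prec1,\qquad \beta^2|y|^2/N\approx v,\qquad|\theta|^2/N\approx\Theta.
$$
*These estimates, and $X_n\prec1$, hold simultaneously in $A$.*

This is also proved in appendices B–D. The second term of $X_n$ is the response of the rest of the network to the choice of the neuron's targets. It can have either sign, although every synapse is excitatory.

### B. The boundary as a random walk

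A *regular arc* is a smooth curve $A=A_\infty(\nu)$, over a compact interval $\mathcal I$, consisting of admissible points where $\Psi=0$ and $\partial_A\Psi\ne0$. Fix a thin strip around such an arc. By Theorem 1, with overwhelming probability $T_n$ has exactly one zero $A_n$ in the strip for each $n\in N\mathcal I$, and $A_n\approx A_\infty(n/N)$. The pair $s_n,\bar s_n$ crosses the imaginary axis there with nonzero speed, so $A_n$ is a Hopf bifurcation point. If there is no unique zero, set $A_n=A_\infty(n/N)$.

The rescaled steps of the boundary are $Y_n=N(A_{n+1}-A_n)$. Let $Z(A)$ be the number of $n$ for which $A$ lies strictly between $A_n$ and $A_{n+1}$. This counts the transitions across the arc in a lesion experiment at fixed excitability $A$.

At the point $(\nu,A_\infty(\nu))$ define

$$
\mathsf Y_\nu=-\frac{\psi(u)+\beta\sqrt\Theta\,f(u)\,\xi}{\partial_A\Psi},\qquad\varsigma_\nu^2=\operatorname{Var}\mathsf Y_\nu,\tag{10}
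$$

where $u\sim\mathcal N(\mu,v)$ and $\xi\sim\mathcal N(0,1)$ are independent. This variable has a positive density on the whole line. Its mean is $-\partial_\nu\Psi/\partial_A\Psi=A_\infty'(\nu)$.

**Theorem 3.** *Consider a regular arc. In (a) and (b), let $n/N$ tend to an interior point $\nu$ of $\mathcal I$.*

*(a) For fixed $m$, the steps $Y_n,\dots,Y_{n+m-1}$ converge in law to independent copies of $\mathsf Y_\nu$.*

*(b) If $m\to\infty$ and $m\le N^{1-\epsilon}$ for some $\epsilon>0$, then*
$$
\frac N{\sqrt m}\Big[A_{n+\lfloor mt\rfloor}-A_n-A_\infty\Big(\frac{n+mt}N\Big)+A_\infty\Big(\frac nN\Big)\Big]\Rightarrow\varsigma_\nu\mathsf B(t)
$$
*locally uniformly in $t$, where $\mathsf B$ is a two-sided Brownian motion.*

*(c) In probability,*
$$
\int Z(A)\,dA\to\int_{\mathcal I}\mathbb E|\mathsf Y_\nu|\,d\nu>\int_{\mathcal I}|A_\infty'(\nu)|\,d\nu .
$$

The last integral is the count that the smooth limiting curve would give. The excess is due to reentrance, and it does not vanish as $N\to\infty$.

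*Proof.* Since $T_n(A_n)=0$, Proposition 2 gives $T_{n+1}(A_n)\approx X_n(A_n)$. The mean value theorem and Theorem 1 then give

$$
Y_n\approx-X_n(A_n)/\partial_A\Psi,\tag{11}
$$

with the derivative evaluated on the arc at $n/N$. The error is bounded by a power of $N$, so by Markov's inequality its conditional $L^4$ norm given $\mathcal G_n$ is also $\prec N^{-1/2}$.

Write $\mathbb E_n$ for expectation given $\mathcal G_n$. This graph determines $A_n$. Given the graph, $X_n(A_n)$ is a smooth function of the two independent sums $w^Ty$ and $c^T\theta$. Lindeberg's replacement of their summands by Gaussians has error $\prec N^{-1/2}$, because $\|y\|_\infty,\|\theta\|_\infty\prec1$. Hence for any $\epsilon'>0$, with overwhelming probability and uniformly in $n$,

$$
\mathbb E_nY_n=A_\infty'(n/N)+O(N^{-1/2+\epsilon'}),\qquad\mathbb E_nY_n^4=O(1),\tag{12}
$$

and the conditional law of $Y_n$ is within $o(1)$ of that of $\mathsf Y_{n/N}$ in the Lévy metric. We may assume that these properties hold surely. To arrange this, replace the steps by independent copies of $\mathsf Y_{n/N}$ from the first failure onward.

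Successive conditioning proves (a). For $n'\ge n$, summing (12) gives

$$
N(A_{n'}-A_n)=N\big[A_\infty(\tfrac{n'}N)-A_\infty(\tfrac nN)\big]+\mathcal M_{n'}-\mathcal M_n+O\big((n'-n)N^{-1/2+\epsilon'}\big).\tag{13}
$$

Here $\mathcal M$ is a martingale whose increments have bounded fourth moments and conditional variances $\varsigma_{n/N}^2+o(1)$. Taking $\epsilon'<\epsilon/2$, we obtain (b) from the martingale functional central limit theorem [14].

Finally, $\int Z\,dA=N^{-1}\sum_n|Y_n|$, and the variables $|Y_n|-\mathbb E_n|Y_n|$ are orthogonal with bounded variance. This gives the limit in (c). The inequality is strict because $\mathsf Y_\nu$ takes both signs. ∎

## IV. Reentrance at the tip of the phase boundary

A regular arc has a *tip* at an interior point $\nu_0$ if $A_\infty$ attains its maximum only there and $A_\infty''(\nu_0)=-2b<0$. At a tip the drift of the walk vanishes, and the number of transitions diverges.

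Let $A_{\max}=\max_nA_n$ be attained at $n_{\max}$. For $x>0$ put
$$
J=[A_{\max}-xN^{-2/3},A_{\max}],\qquad \mathcal X(t)=\varsigma_{\nu_0}\mathsf B(t)-bt^2 .
$$

**Theorem 4.** *On a regular arc with a tip, the following hold for each fixed $x>0$.*

*(a) $N^{-2/3}(n_{\max}-\nu_0N)$ converges in law to $(\varsigma_{\nu_0}/b)^{2/3}\operatorname{argmax}_t(\mathsf B(t)-t^2)$, a multiple of Chernoff's variable.*

*(b) The mean number of transitions in the window $J$ satisfies*
$$
\frac{N^{-1/3}}{|J|}\int_JZ(A)\,dA\ \Rightarrow\ \frac{\mathbb E|\mathsf Y_{\nu_0}|}x\operatorname{Leb}\{t:\mathcal X(t)>\max\mathcal X-x\}.
$$
*The limit is almost surely positive and finite.*

*(c) For each $\epsilon>0$ there is $a>0$ such that, for large $N$ and with probability at least $1-\epsilon$,*
$$
aN^{1/3}\le Z(A)\le N^{1/3}/a
$$
*for at least a fraction $a$ of the excitabilities $A\in J$.*

*Proof.* Let $n_0=\lfloor\nu_0N\rfloor$ and
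$$
\mathcal X_N(t)=N^{2/3}\big(A_{n_0+\lfloor tN^{2/3}\rfloor}-A_{n_0}\big).
$$
Theorem 3(b) with $m=N^{2/3}$ gives $\mathcal X_N\Rightarrow\mathcal X$ locally uniformly.

On $\mathcal I$ we have $A_\infty(\nu)\le A_\infty(\nu_0)-b'(\nu-\nu_0)^2$ for some $b'>0$. The error in (13) contributes $o(|t|)$ to $\mathcal X_N(t)$. By Doob's inequality, the martingale contribution exceeds $b'4^{j-1}$ somewhere in $|t|\le2^{j+1}$ with probability $O(8^{-j})$. Summing over $j$, with probability $1-O(t_0^{-3})$ we have

$$
\mathcal X_N(t)\le-b't^2/2\quad\text{for all }|t|\ge t_0.\tag{14}
$$

We may therefore restrict attention to $|t|\le t_0$, with $t_0$ large and fixed. The maximizer of $\mathcal X$ is almost surely unique [13], so (a) follows by Brownian scaling.

For (b), put mass $N^{-2/3}|Y_n|$ at the point $t=(n-n_0)/N^{2/3}$. As in Theorem 3(c), this measure converges in probability to $\mathbb E|\mathsf Y_{\nu_0}|\,dt$. Hence, for bounded continuous $\phi$ that vanishes at large positive arguments,
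$$
N^{1/3}\!\int\phi\big(N^{2/3}(A_{\max}-A)\big)Z(A)\,dA\Rightarrow\mathbb E|\mathsf Y_{\nu_0}|\int\phi\big(\max\mathcal X-\mathcal X(t)\big)\,dt .
$$
Almost surely the occupation measure of $\mathcal X$ has no atoms, by the Cameron–Martin theorem and the same fact for Brownian motion. We may thus pass to $\phi=\mathbf 1_{(-\infty,x]}$, which proves (b).

For (c), we show that the crossings are not concentrated on a few levels. Put $a_n=NA_n$. Let $Z_\ell$ count the crossings of level $\ell$ by $a_n$ during the $O(N^{2/3})$ steps with $|t|\le t_0$. On these steps $\mathbb E_nY_n=O(N^{-1/3})$, and $\mathbb E_n[Y_n^2\mathbf 1_{|Y_n|\le1}]$ is bounded below. Let $\phi$ be the convex function with $\phi'=\arctan$. Taylor's formula gives, for a constant $c_1>0$,
$$
\mathbb E_n\big[\phi(a_{n+1}-\ell)-\phi(a_n-\ell)\big]\ge\frac{c_1}{1+(a_n-\ell)^2}-O(N^{-1/3}).
$$
Sum from any $j$ to the end of the window. Since $\phi$ is Lipschitz and the expected absolute displacement is $O(N^{1/3})$,
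$$
\sum_{n\ge j}\mathbb E_j\frac1{1+(a_n-\ell)^2}=O(N^{1/3}).
$$
By Chebyshev's inequality, the conditional probability of a crossing at step $n$ is $O(1/(1+(a_n-\ell)^2))$. So after any crossing only $O(N^{1/3})$ more are expected, and $\mathbb EZ_\ell^2\le O(N^{1/3})\,\mathbb EZ_\ell$. Integrating over $\ell$ gives $\mathbb E\int Z_\ell^2\,d\ell=O(N)$.

The window $J$ has length $xN^{1/3}$ in the variable $\ell$. Together with (14), this shows that the average of $(Z/N^{1/3})^2$ over $J$ is bounded in probability. By (b), the average of $Z/N^{1/3}$ is bounded away from zero in probability. The Paley–Zygmund and Markov inequalities, applied to the uniform measure on $J$, give (c). ∎

### A. Existence of regular arcs and tips

Let $\mathcal E(V)=Vr'(V)/r(V)$. The smooth firing-rate function used in most phase diagrams of Ref. [3] has $V^*=15$ mV, $g_V=5$ mV and $r_b=1/15$. It gives $\mathcal E(V^*)=21/16$, while the accompanying time constants give $\kappa=1.02$.

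**Proposition 5.** *(a) If $\mathcal E(V^*)>\kappa$, a regular arc exists for every sufficiently small $\beta>0$.*

*(b) If $\max_{V>0}\mathcal E>1$, there is a nonempty open set of pairs $(\beta,\tau_V/\tau_C)$ for which a regular arc with a tip exists.*

*In both cases $\partial_A\Psi<0$ on the arc, so raising the excitability takes the network from the oscillatory phase to the steady one.*

*Proof.* With $t=(V-V^*)/g_V$,
$$
\log\mathcal E=\log V+t-\log(1+e^t)-\log(r_b+e^t)+\text{const}.
$$
This has a negative second derivative and tends to $-\infty$ as $V\to0$ or $V\to\infty$. So $\mathcal E$ has a single critical point, a nondegenerate maximum.

For any $V_0>0$, the pair $(1/r(V_0),A_0)$ satisfies (A1) once $A_0>V_0r(V_0)/r(0)$. It satisfies (A2) for small $\beta$.

Define $g$ by $g(r(V))=Vr'(V)$, so that $h=g\circ f$. Write $x=1/\nu=r(V)$. The solution of (5) is smooth in $\beta^2$ up to $\beta=0$. At $\beta=0$ we have $f'(\mu)=g(x)(1-V/A)$. Also $\langle f\rangle=x$ and $v=\beta^2x+O(\beta^4)$. Expanding $g$ about $x$ gives

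$$
\Psi+\kappa=\mathcal E(V)+\tfrac12\beta^2g''(x)g(x)^2(1-V/A)^2+O(\beta^4),\tag{15}
$$

and this expansion may be differentiated in $\nu$ and $A$. Thus $\partial_A\Psi<0$ for small $\beta$ wherever $g''<0$.

For (a), take $V_0>V^*$ with $\mathcal E(V_0)=\kappa$. This root is simple, so $\Psi(\cdot,A_0)$ has a nearby zero for small $\beta$. We have $g'=1+V(1-2\sigma(t))/g_V$, whose derivative in $V$ is negative for $V\ge V^*$. Hence $g''<0$, and the implicit function theorem gives the arc.

For (b), take $V_0$ at the maximum of $\mathcal E=g(x)/x$. There $g''=x\,(g/x)''<0$. For small $\beta$, the function $\nu\langle h\rangle$ at $A=A_0$ has a nondegenerate local maximum in $\nu$ whose value exceeds 1. Choose $\tau_V/\tau_C$ so that $\kappa$ equals this value. At that point $\Psi=\partial_\nu\Psi=0$, while $\partial_\nu^2\Psi$ and $\partial_A\Psi$ are negative. A short arc through it therefore has a tip. The tip persists under small changes of the parameters, again by the implicit function theorem. ∎

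The mean-field term of (15) does not depend on $A$. In this regime, suppression of the instability by higher excitability is entirely an effect of the disorder.

## V. The role of $k$-cores

The $k$-core is the largest set of neurons in which each has at least $k$ inputs from the set. Let $k_n$ be the largest $k$ for which $\mathcal G_n$ has a nonempty $k$-core. A core transition occurs when $k_{n+1}=k_n+1$. The proof below shows that $k_n=pn+o(n)$, so these transitions account for a fraction $p$ of all lesions. Nevertheless, they carry asymptotically no information about the steps of the boundary.

**Theorem 6.** *Consider a regular arc, fix $m$, and let $n/N$ tend to an interior point $\nu$. The conditional law of $(Y_n,\dots,Y_{n+m-1})$, given $\mathcal G_n$ and $k_{n+1},\dots,k_{n+m}$, converges weakly in probability to that of independent copies of $\mathsf Y_\nu$.*

*Proof.* We first show that the core numbers depend only on the inputs to a small set of neurons. The following statements about the graphs hold with probability tending to one.

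Put $\ell=\sqrt{p(1-p)n\log n}$. The in-degrees are independent binomial variables. For fixed $0<t<\sqrt2$, the number of them below $pn-t\ell$ is therefore $n^{1-t^2/2+o(1)}$. Let $\Lambda$ be the set of neurons whose in-degree in $\mathcal G_n$ is below $pn-\ell/2$, so that $|\Lambda|=n^{7/8+o(1)}$. Since $\|W\|=O(1)$ (appendix B), the number of synapses from any set $E$ to any set $E'$ is

$$
p|E||E'|+O\big(\sqrt{n|E||E'|}\big).\tag{16}
$$

Fix $j\le m$ and $\epsilon=p/16$. Let $k=k_{n+j}$, and let $E$ be the complement of the $k$-core in $\mathcal G_{n+j}$. Deleting the $o(\sqrt n)$ neurons of in-degree below $pn-(1+\epsilon)\ell$ shows that
$$
k\ge pn-(1+2\epsilon)\ell .
$$
Applying (16) inside the core gives $k\le p(n-|E|)+O(\sqrt n)$, so $|E|=O(\ell)$. The core consequently contains at least $n^{(1+\epsilon)/2}$ neurons of in-degree below $pn-(1-\epsilon)\ell$. By (16), one of them has at least $p|E|-o(\sqrt n)$ inputs from $E$. Hence
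$$
k\le pn-(1-\epsilon)\ell-p|E|+o(\sqrt n).
$$
These bounds imply $|E|\le\ell/4$ and $k<pn-3\ell/4$.

Every neuron outside $\Lambda$, including the $j$ new ones, has in-degree at least $pn-\ell/2$. It keeps more than $k$ inputs when any $\ell/4$ neurons are deleted. Therefore $E\subset\Lambda$, and
$$
k=\max_{E'\subset\Lambda,\ |E'|\le\ell/4}\ \ \min_{i\in\Lambda\setminus E'}\#\{\text{inputs of }i\text{ from outside }E'\}.
$$
Let $\mathcal H$ be the $\sigma$-field generated by $\mathcal G_n$ and the synapses from the $m$ new neurons into $\Lambda$. With probability tending to one, the core numbers thus agree with $\mathcal H$-measurable variables. It suffices to prove the convergence conditionally on $\mathcal H$.

At each of the $m$ steps, the contribution of $\Lambda$ to $c^T\theta$ in (9) is $\prec\sqrt{|\Lambda|/N}$. Its contribution to $|\theta|^2/N$ is $\prec|\Lambda|/N$. Both are negligible. The other entries of $c$, and all entries of $w$, are independent of $\mathcal H$ and the current graph. The argument following (11) therefore applies under this conditioning, and successive conditioning completes the proof. ∎

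## VI. Discussion

In the dense, admissible regime, the roughness of the Hopf boundary survives at large size and is described by the random walk (10). Its steps are sums over the responses of all neurons. The core numbers are set by a vanishing fraction of poorly connected neurons, which is why the two are asymptotically independent.

Within this regime, the results establish two predictions of Ref. [3] at the level of linear stability, namely reentrance under lesions and suppression of oscillation by higher excitability. They also indicate where to look for reentrance. On a sloping part of the boundary, the number of transitions averaged over excitabilities is of order one. At a tip it grows as $N^{1/3}$, and the transitions are spread over a number of lesions of order $N^{2/3}$. This is consistent with the roughness reported on the high-excitability side of the oscillatory region.

The results have three limitations.

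1. They concern the stability of the unique fixed point. We have not determined the amplitude or stability of the bifurcating cycles, or excluded other attractors in the steady phase. Growth rates near the boundary are small, so resolving the transitions would require long observations.
2. They are asymptotic statements at fixed $p$ and large $\Gamma$. They do not exclude a role for $k$-cores in small or sparse networks.
3. Condition (A2) is sufficient but probably not necessary. Equation (8) suggests that the walk persists further, with a variance that diverges as $\gamma\to1$.

Theorems 1, 3 and 6 apply, at small $\beta$, to the firing-rate function and time constants of Ref. [3] quoted in section IV A. The tips constructed for that function have $\tau_V/\tau_C$ near $0.3$. We have not shown that there is an admissible tip at the ratio $0.02$ used there.

## Appendix A: The Gaussian equations

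The function $f$ increases strictly from $r(0)$ to $r(A)$, and (A1) places $1/\nu$ between these values. For each $s=\sqrt v\ge0$, the first equation of (5) therefore determines a unique $\mu(s)$.

Put $y_s=f(\mu(s)+s\xi)$ with $\xi$ standard Gaussian. Differentiating the constraint gives $\mathbb E[f'\cdot(\mu'+\xi)]=0$, so $\mu'$ minimizes $a\mapsto\mathbb E[f'\cdot(a+\xi)^2]$. Hence
$$
\mathbb E(\partial_sy_s)^2\le L\,\mathbb E[f'\cdot(\mu'+\xi)^2]\le L\,\mathbb E[f'\xi^2]\le L^2 .
$$
By (A2), the map $s\mapsto\beta\sqrt{\nu\,\mathbb Ey_s^2}$ is a strict contraction. So (5) has a unique solution. Its Jacobian in $(\mu,v)$ is nonsingular, because $\langle f'\rangle>0$ and the derivative of the contraction differs from 1. Smoothness follows.

Consider the Lagrangian
$$
\nu\langle h\rangle-\alpha\big(\nu\langle f\rangle-1\big)+\tfrac12\chi\big(\beta^2\nu\langle f^2\rangle-v\big).
$$
Since $\partial_\mu\langle\phi\rangle=\langle\phi'\rangle$ and $\partial_v\langle\phi\rangle=\frac12\langle\phi''\rangle$, its stationarity in $(\mu,v)$ is exactly (7). Thus (7) is a nonsingular linear system for $(\alpha,\chi)$. Differentiating the Lagrangian in the parameters gives

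$$
\partial_\nu\Psi=\langle\psi\rangle,\qquad\partial_A\Psi=\nu\big\langle\partial_Ah-(\alpha-\beta^2\chi f)\,\partial_Af\big\rangle.\tag{17}
$$

If $\psi$ were constant, $Vr'(V)$ would be a polynomial in $r(V)$ on an interval. Since $r'$ is a quadratic polynomial in $r$, $V$ would be a rational function of $r$. This is impossible, because $V=V^*+g_V\log[(r-r_b)/(1-r)]$. So $\Theta>0$.

## Appendix B: Existence and uniqueness of the fixed point

For each $\varphi$, the Hermitian matrix $(e^{i\varphi}W+e^{-i\varphi}W^T)/2$ has entries $O(N^{-1/2})$. Above the diagonal they are independent and centered, with variance $1/(2N)$. By the Bai–Yin theorem and Talagrand's inequality [15], its norm is at most $\sqrt{2n/N}+\epsilon$ with overwhelming probability, for any fixed $\epsilon>0$. Taking a finite net of $\varphi$ and using (A2), we find that the event
$$
\Omega_n=\Big\{\sup_{x\in\mathbb C^n,\,|x|=1}|x^*Wx|\le\sqrt{2n/N}+\epsilon_0\Big\}
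$$
has overwhelming probability, where $\epsilon_0$ is chosen so that $\beta L(\sqrt{2\nu}+\epsilon_0)\le1-\epsilon_0$. On this event $\|W\|=O(1)$. We work on $\Omega_n$, and set all statistics of the fixed point to zero off it.

**Lemma 7.** *Fix $c_0>0$. Let $F_0$ be diagonal, with entries in $[0,L]$ and trace at least $c_0N$. Let $F$ be diagonal with $\|F-F_0\|=o(1)$, and let $z\in\mathbb C$ satisfy $c_0\le|z|\le1$. On $\Omega_n$, for large $N$, the inverse $G=(I+zKF)^{-1}$ exists, and $\|G\|$, $|G\mathbf 1|$ and $\|GK\|$ are $O(1)$. The same holds with $K^T$ in place of $K$.*

*Proof.* The matrix
$$
P=\Big(I+\frac{z\Gamma}N\mathbf 1\mathbf 1^TF\Big)^{-1}=I-\frac{\mathbf 1\mathbf 1^TF}{N/(z\Gamma)+\operatorname{tr}F}
$$
satisfies $\|P\|=O(1)$ and $|P\mathbf 1|=O(1)$. In operator norm $FP=F_1+o(1)$, where $F_1=F_0-F_0\mathbf 1\mathbf 1^TF_0/\operatorname{tr}F_0$ is symmetric and $0\le F_1\le L$.

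The quadratic form of $z\beta F_1^{1/2}WF_1^{1/2}$ has modulus at most $1-\epsilon_0$ on unit vectors. Adding $I$ therefore gives a matrix with bounded inverse. By the identity $(I+XY)^{-1}=I-X(I+YX)^{-1}Y$, the inverse of $I+z\beta WF_1$ is bounded too. Hence $G=P(I+z\beta WFP)^{-1}$ is bounded. The identity $G=P-z\beta GWFP$ gives $|G\mathbf 1|=O(1)$, and (4) then bounds $GK$. ∎

Put $V_N(u)=A\sigma(u)(1-u/\Gamma)$ and
$$
f_N=r(V_N),\qquad h_N=A\sigma\,r'(V_N),\qquad d_N=A\sigma'\,(1-u/\Gamma)\,r'(V_N).
$$
By (3), fixed points correspond to solutions of

$$
u=\Gamma\mathbf 1-Ky=U\mathbf 1-\beta Wy,\qquad y=f_N(u),\qquad U=\Gamma(1-\mathbf 1^Ty/N).\tag{18}
$$

Brouwer's theorem on $[0,1]^n$ gives a solution $y$. Every solution has $u_i=O(\Gamma)$. In this range the three functions have bounded derivatives of every order. Moreover $f_N,h_N$ and their derivatives differ from those of $f,h$ by $O((1+|u|)/\Gamma)$. Because $u\sigma'(u)$ is bounded, both $d_N$ and $f_N'=d_N-h_N/\Gamma$ equal $f'+O(1/\Gamma)$ uniformly.

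We claim that $U=O(1)$. Let $t=\mathbf 1^Ty/N$, and note that $|Wy|=O(\sqrt N)$. If $U\to+\infty$ along a sequence of solutions, then $t\le1$, and averaging $y_i=f_N(u_i)$ gives $t=\nu r(At)+o(1)$. If $U\to-\infty$, then $t\ge1$ and $t=\nu r(0)+o(1)$. Both contradict (A1).

Thus $|u|=O(\sqrt N)$. If $u$ and $\tilde u$ both obey this bound, they are simultaneously bounded on at least half of the coordinates. So Lemma 7 applies to

$$
\bar F=\int_0^1\operatorname{diag}f_N'\big(u+t(\tilde u-u)\big)\,dt.\tag{19}
$$

Two solutions of (18) satisfy $(I+K\bar F)(\tilde u-u)=0$, and hence coincide. The same lemma shows that the solution is smooth in $A$.

## Appendix C: Adding one neuron

At the fixed point define
$$
F=\operatorname{diag}f_N'(u),\qquad G=(I+KF)^{-1},\qquad\hat G=(I+K^TF)^{-1},\qquad S=\sum_ih_N(u_i).
$$
The response of $S$ to perturbations is described by the vectors
$$
\zeta=\hat GK^Th_N'(u),\qquad\theta=h_N'(u)-F\zeta=G^Th_N'(u).
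$$
Both have norm $O(\sqrt N)$. They satisfy $\zeta=K^T\theta=\alpha_n\mathbf 1+\beta W^T\theta$, where $\alpha_n=\Gamma\mathbf 1^T\theta/N$. In particular $\alpha_n=O(1)$. We also put
$$
B=\operatorname{diag}\big(h_N''(u_i)-\zeta_if_N''(u_i)\big),\qquad\chi_n=\operatorname{tr}(G^TBG)/N.
$$

Now add neuron $n+1$, denoted by $*$. The matrix $K$ gains a column $k=\beta c+\Gamma\mathbf 1/N$ and a row $l^T$, where $l=\beta w+\Gamma\mathbf 1/N$. Both have norm $O(1)$. Lemma 7 gives $Gk\approx\beta Gc$ and $\hat Gl\approx\beta\hat Gw$. A tilde marks a quantity in the enlarged network, and $\delta$ marks its change. For vectors and diagonal matrices, both refer to the old coordinates.

If a vector $x$ and a matrix $X$ are independent of $c$, the Hoeffding and Hanson–Wright inequalities [16] give

$$
x^Tc\prec|x|/\sqrt N,\qquad c^TXc-\operatorname{tr}X/N\prec\|X\|/\sqrt N,\tag{20}
$$

and likewise for $w$.

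Call a vector *fresh* if it is $\approx$ a sum of boundedly many terms $aXc$ or $aXw$, where $a\prec1$ is any scalar, $X$ is determined by $\mathcal G_n$, and $\|X\|\prec1$. A fresh vector has norm $\prec1$ and entries $\prec N^{-1/2}$. Its inner product with any $x$ determined by $\mathcal G_n$ is $\prec|x|/\sqrt N$.

### 1. The fixed point

With $\bar F$ as in (19), we have $(I+K\bar F)\delta u=-y_*k$, so $|\delta u|=O(1)$. The vector $x=-y_*Gk$ is fresh, and
$$
(I+K\bar F)(\delta u-x)=K(F-\bar F)x .
$$
Since $|(F-\bar F)x|=O(|\delta u|\,\|x\|_\infty)$, Lemma 7 gives

$$
\delta u\approx-\beta y_*Gc,\qquad\delta y\approx-\beta y_*FGc.\tag{21}
$$

As $l$ is independent of $c$, it follows that $l^T\delta y\approx0$. Therefore

$$
u_*=\Gamma-l^T\tilde y\approx U-\beta w^Ty.\tag{22}
$$

In particular $u_*\prec1$. Neurons are exchangeable, so $\|u\|_\infty\prec1$ at every size under consideration.

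### 2. The response vectors

We have $\tilde\zeta=K^T\tilde\theta+\theta_*l$ and $\zeta_*=k^T\tilde\theta$. Put $\rho=\delta(h_N'(u))-(\delta F)\tilde\zeta$. Since $\|\delta F\|\prec N^{-1/2}$, we have $|\rho|\prec1$. Subtracting the old equations gives the exact identities

$$
\delta\zeta=\hat GK^T\rho+\theta_*\hat Gl,\qquad\delta\theta=G^T\rho-\theta_*F\hat Gl,\tag{23}
$$

and so
$$
\zeta_*=\alpha_n+\beta c^T\theta+(Gk)^T\rho-\theta_*\,k^TF\hat Gl .
$$
Here $k^TF\hat Gl\approx0$ by (20), while $\theta_*=O(\sqrt N)$. Hence $\zeta_*\prec1$, and then $\theta_*\prec1$. By exchangeability, $\|\zeta\|_\infty$, $\|\theta\|_\infty$ and $\|B\|$ are all $\prec1$.

Now (23) gives $|\delta\zeta|\prec1$, so $\rho\approx B\,\delta u\approx-\beta y_*BGc$. It follows that $\delta\zeta$ and $\delta\theta$ are fresh. By (20),

$$
\zeta_*\approx\alpha_n+\beta c^T\theta-\beta^2\chi_ny_*.\tag{24}
$$

### 3. The diagonal of $GG^T$

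Let $g_i=(GG^T)_{ii}$. The last column $(x,x_*)$ of the enlarged $G^T$ has bounded norm and solves
$$
x+\tilde F(K^Tx+lx_*)=0,\qquad x_*+f_N'(u_*)\,k^Tx=1 .
$$
By Lemma 7 and the resolvent identity, $\|(I+K^T\tilde F)^{-1}-\hat G\|\prec N^{-1/2}$. So $x\approx-\beta x_*F\hat Gw$, which gives $k^Tx\approx0$ and $x_*\approx1$. Using (20) and $F\hat G=G^TF$, we obtain
$$
g_*\approx1+\frac{\beta^2}N\|F\hat G\|_{\rm HS}^2=1+\frac{\beta^2}N\sum_jF_{jj}^2g_j .
$$

The old block of the enlarged $\hat G$ equals $(I+K^T\tilde F)^{-1}$ plus a bounded matrix of rank at most one. The new row and column have bounded norm. So the Hilbert–Schmidt norm above, which is $O(\sqrt N)$, changes by $\prec1$ when the neuron is added. We may thus evaluate the right side in the enlarged network, and by exchangeability the relation holds for every $g_i$. With $\gamma_n=\beta^2\operatorname{tr}F^2/N\le\frac12+o(1)$, this yields

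$$
g_i\approx\frac1{1-\gamma_n},\qquad(1-\gamma_n)\chi_n\approx\frac{\operatorname{tr}B}N.\tag{25}
$$

### 4. Gaussian averages

Suppose that a permutation-invariant statistic $\Phi$ is bounded by a power of $N$ and has $\delta\Phi\prec1$. Then $\Phi-\mathbb E\Phi\prec\sqrt N$. Indeed, let $\Phi^{(i)}$ be its value with neuron $i$ deleted. The $i$th increment of the vertex-exposure martingale equals $(\mathbb E_i-\mathbb E_{i-1})(\Phi-\Phi^{(i)})$, and Burkholder's inequality [14] bounds all moments.

This applies to $\sum_i\phi(u_i,\zeta_i)$ whenever $\phi$ is a polynomial in $\zeta$ whose coefficients are bounded functions of $u$ with bounded derivatives. The required increment bound follows from Taylor's formula, since $\delta u$ and $\delta\zeta$ are fresh. It also applies to $NU$ and $N\alpha_n$, because the vectors
$$
(\delta U)\mathbf 1=\delta u+\beta W\delta y+\beta y_*c,\qquad(\delta\alpha_n)\mathbf 1=\delta\zeta-\beta W^T\delta\theta-\beta\theta_*w
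$$
are fresh. Put $v_n=\beta^2|y|^2/N$ and $\Theta_n=|\theta|^2/N$. Using (25), each of $U,v_n,\alpha_n,\chi_n,\Theta_n$ is $\approx$ a deterministic number.

Concentration and exchangeability give $N^{-1}\sum_i\phi(u_i,\zeta_i)\approx\nu\,\mathbb E\phi(u_*,\zeta_*)$. Insert (22) and (24), and apply Lindeberg replacement to $w$ and $c$. Since the five parameters are concentrated, the result is

$$
\frac1N\sum_i\phi(u_i,\zeta_i)\approx\nu\,\mathbb E_{\hat u,\xi}\,\phi\Big(\hat u,\ \alpha_n-\beta^2\chi_nf(\hat u)+\beta\sqrt{\Theta_n}\,\xi\Big),\tag{26}
$$

where $\hat u\sim\mathcal N(U,v_n)$ and $\xi\sim\mathcal N(0,1)$ are independent. We use (26) three times.

- Take $\phi=f$ and $\phi=f^2$. Since $\mathbf 1^Ty/N=1-U/\Gamma$, the bounded pair $(U,v_n)$ solves (5) up to errors $\prec N^{-1/2}$. Uniqueness and nonsingularity give $(U,v_n)\approx(\mu,v)$. Then $\phi=f'^2$ gives $\gamma_n\approx\gamma$.
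- Take $\phi=h'-f'\zeta$ and $\phi=h''-f''\zeta$. Use $\mathbf 1^T\theta/N=\alpha_n/\Gamma$ for the first and (25) for the second. They show that $(\alpha_n,\chi_n)$ solves (7) up to the same errors, so $(\alpha_n,\chi_n)\approx(\alpha,\chi)$.
- Take $\phi=(h'-f'\zeta)^2$. This gives $\Theta_n\approx\nu\langle\psi'^2\rangle+\gamma\Theta_n$, so $\Theta_n\approx\Theta$.

### 5. The sum $S$

We have $(I+KF)\delta u=-y_*k-Kq$, where $q_i=\frac12f_N''(u_i)\delta u_i^2+O(|\delta u_i|^3)$. Multiplying by $\theta^T$ gives
$$
h_N'(u)^T\delta u=-y_*(\alpha_n+\beta c^T\theta)-\zeta^Tq .
$$
Since $\sum_i|\delta u_i|^3\prec N^{-1/2}$, it follows that
$$
\delta S\approx h(u_*)-y_*(\alpha+\beta c^T\theta)+\tfrac12\delta u^TB\,\delta u .
$$
By (20) and (21), the last term is $\approx\frac12\beta^2\chi y_*^2$. With (22), this proves $\delta S\approx X_n$.

Differentiating (18) gives $\partial_Au=-GK\partial_Af_N$, so $\partial_AS=\sum_i(\partial_Ah_N-\zeta_i\partial_Af_N)$. Using (26) and (17), we conclude that

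$$
S/N\approx\Psi+\kappa,\qquad\partial_AS/N\approx\partial_A\Psi,\qquad\delta S\approx X_n.\tag{27}
$$

## Appendix D: Stability of the fixed point

Put $D=\operatorname{diag}d_N(u)$ and $H=\operatorname{diag}h_N(u)$, so that $\operatorname{tr}D\asymp N$ and $\operatorname{tr}H=S$. Define
$$
Q=(1+\tau_Vs)(1+\tau_Cs),\qquad\eta=(1+\tau_Cs)/\Gamma,\qquad F_\eta=D-\eta H.
$$
Linearize (3) and eliminate the perturbation of $u$. The characteristic polynomial is a constant multiple of $\det(Q+F_\eta K)$.

Fix a large constant $s_0$. Lemma 7 with $z=1/Q$ excludes zeros with $\operatorname{Re}s\ge0$ and $|s|\le s_0$. For $|s|\ge s_0$, the matrix $Q+\beta F_\eta W$ is invertible by a Neumann series. The determinant formula for a rank-one perturbation reduces the eigenvalue equation, with multiplicities, to

$$
Q+\Gamma m_0(\eta)+R=0,\qquad R=\Gamma\sum_{j\ge1}\Big(\frac{-\beta}Q\Big)^jm_j(\eta),\tag{28}
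$$

where $m_j(\eta)=\mathbf 1^T(F_\eta W)^jF_\eta\mathbf 1/N$.

The quadratic $Q+\Gamma m_0$ has two roots, with bounded real parts and imaginary parts of order $\pm\sqrt\Gamma$. Surround each by a disc whose radius is a small multiple of $\sqrt\Gamma$. Outside these discs the quadratic has modulus at least a constant times $\Gamma$, whereas $R=O(\Gamma/|s|^2+1/\Gamma)$. For large $s_0$, Rouché's theorem gives one simple zero in each disc, and there is no other zero with $|s|\ge s_0$. Inside the discs $R=O(1)$, so the upper zero $s_n$ is within $O(\Gamma^{-1/2})$ of a root of the quadratic. This proves the spectral part of Theorem 1.

To find the growth rate precisely, regard $R$ as a function of $q=Q/\Gamma$ and $\eta$:
$$
R(q,\eta)=\sum_{j\ge1}(-\beta/q)^j\,\Gamma^{1-j}m_j(\eta).
$$
It is bounded and analytic for $|\eta|\le1$ and $q$ bounded away from zero. For $\eta$ in a small fixed disc about zero, the contraction principle gives a unique solution of (28) near $-m_0(\eta)$:
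$$
q=\lambda(\eta)=-m_0(\eta)+\vartheta(\eta)/\Gamma,\qquad\vartheta(\eta)=-R(\lambda(\eta),\eta).
$$
The function $\vartheta$ is bounded, analytic and real on the real axis. With $\eta_n=\eta(s_n)$, the imaginary part of $Q(s_n)=\Gamma\lambda(\eta_n)$ gives the exact formula

$$
T_n=S-\kappa N+\frac N\Gamma\varpi,\qquad\varpi=\frac{\operatorname{Im}\vartheta(\eta_n)}{\operatorname{Im}\eta_n}=\int_0^1\operatorname{Re}\vartheta'(\operatorname{Re}\eta_n+it\operatorname{Im}\eta_n)\,dt.\tag{29}
$$

Cauchy's estimate gives $\varpi=O(1)$. It remains to show that $\delta\varpi\prec1/N$ and $\partial_A\varpi=O(1)$.

Let $x_1,x_2$ range over $D\mathbf 1$ and $H\mathbf 1$, whose increments are fresh. The coefficients of the polynomials $Nm_0$ and $Nm_1$ are sums of terms $\pm\mathbf 1^Tx_1$ and $\pm x_1^TWx_2$. By freshness and (20), these change by $\prec1$.

The coefficients of $Nm_2$ are sums of terms $\pm(W^Tx_1)^TX(Wx_2)$ with $X\in\{D,H\}$. The two outer vectors have norm $O(\sqrt N)$ and change by $\prec1$, including their new coordinates. Also $\|\delta X\|\prec N^{-1/2}$. So these coefficients change by $\prec\sqrt N$. The terms of $R$ with $j\ge3$ total $O(1/N)$.

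Thus $\delta m_0$ and $\delta R$ are uniformly $\prec1/N$, and hence so are $\delta\lambda$ and $\delta\vartheta$. The roots $s_n$ and $s_{n+1}$ lie in a common disc of radius 1. On that disc the derivative of $Q-\Gamma\lambda(\eta(s))$ is $2\tau_V\tau_Cs_n+O(1)$. Therefore $\delta s_n\prec\sqrt\Gamma/N$ and $\delta\eta_n\prec1/N$. Cauchy's estimate now gives $\delta\varpi\prec1/N$.

Similarly, $|\partial_Au|=O(\sqrt N)$ shows that $\partial_Am_0$ and $\partial_Am_1$ are $O(1)$, and that $|\partial_Am_j|\le O(1)^j\sqrt N$ for $j\ge2$. So $\partial_AR=O(1)$. Implicit differentiation bounds $\partial_A\lambda$, $\partial_A\vartheta$ and $\partial_A\eta_n$, and hence $\partial_A\varpi$.

Equations (27) and (29) now give the estimates of Theorem 1 and Proposition 2 for each fixed $A$. On $\Omega_n\cap\Omega_{n+1}$, Lemma 7 and (29) show that $S$, $\partial_AS$, $y$, $\theta$, $X_n$ and $T_n$ are Lipschitz in $A$, with constants bounded by a power of $N$. The bound on $\partial_A\varpi$ is deterministic there. A union bound over $n$ and a polynomially fine grid of excitabilities makes the estimates simultaneous, which completes both proofs. ∎
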